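# The boundary rule without convexity: Shannon information and optimal noise correlations for arbitrary tuning curves

Claude

*Autonomous unpublished manuscript*

## Abstract

With response variances held fixed, linear measures of coding accuracy are convex in the noise correlations. The best correlations therefore lie on the boundary of the allowed set. Hu, Zylberberg and Shea-Brown proved this *boundary rule*, and asserted that it extends to Shannon information whenever the noise is Gaussian.

We examine that extension for $N$ neurons with additive Gaussian noise of stimulus-independent covariance. The tuning curves are bounded and otherwise arbitrary, as is the stimulus distribution. The allowed set is any compact set of positive definite correlation matrices. There are three main findings.

(1) The rule is false. For two cosine-tuned neurons and four stimuli, independent noise can be strictly better than every nonzero correlation. For any $N\ge2$, the optimum can be placed arbitrarily close to any allowed matrix.

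(2) The rule nevertheless holds up to an exponentially small error. The best boundary point loses at most $(2/e)^{N/2}e^{O(\sqrt N)}$ nats, uniformly over codes and allowed sets. A loss of $e^{-(1+o(1))N}$ does occur.

(3) In a tuned population, an interior local maximum requires two stimuli with squared discriminability at least $(4-o(1))N$. For subexponentially many stimuli the threshold is $(8-o(1))N$, and the constant 8 is sharp. For Lipschitz tuning to a continuous stimulus with density bounded below, and correlations bounded away from singularity, the rule is exact once $N$ is large.

## Author Summary

Neurons share part of their trial-to-trial variability, and this sharing affects how much a population says about a stimulus. Existing theory predicts that a circuit optimized for coding should push its correlations against some constraint. That prediction rests on a convexity property which Shannon information lacks, and we show that it can fail completely in a pair of cells. In large populations with additive Gaussian noise, a different mechanism restores it. Unless the code is already almost free of errors, information curves upward on average over the many ways of changing the correlations.

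## Introduction

The effect of noise correlations on a population code depends on how they are arranged relative to the tuning curves [1, 2]. Hu, Zylberberg and Shea-Brown [1] fixed the tuning curves and variances, and optimized over all pairwise correlations. They treated linear Fisher information, the accuracy of the optimal linear estimator, and mutual information for jointly Gaussian stimuli and responses. Each is convex in the correlations, so each is maximized on the boundary of any allowed region.

Nonlinear tuning curves generally make the mean responses non-Gaussian. The Discussion of [1] argues that the boundary rule still holds for mutual information if the responses are Gaussian *given* the stimulus. The argument uses convexity of information in the channel. However, a mixture of two Gaussian noise distributions is not Gaussian, and the information is no longer determined by covariances. The argument therefore has a gap, although the results for the three measures above are unaffected.

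This leaves a basic question: can the most informative noise correlations lie strictly inside the allowed region? In particular, can independent noise be best?

We show that it can, and that the advantage it can gain vanishes exponentially with population size. The proof replaces convexity with a maximum principle. We sum the second derivatives of the information over a suitable set of directions that preserve the variances. This sum is positive unless decoding errors come mainly from trials whose noise energy is about twice its usual value or more. In a large population, such trials are exponentially rare.

## Results

After describing the model, we give the counterexamples (Theorem 1). We then show that interior optima are nearly noise-free (Theorem 2) and deduce the approximate boundary rule (Theorem 3). Theorem 4 and Corollary 5 give conditions under which the rule is exact, and Theorem 6 addresses sharpness. All proofs are in the Methods.

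### Problem setup

A population of $N\ge2$ neurons responds to a random stimulus $s$ with
$$x=\mu(s)+n,\qquad n\sim\mathcal N(0,C)\ \text{ independent of } s .$$
The stimulus may be discrete or continuous, of any dimension. We assume that $\mu$ is bounded, but no constant below depends on the bound. The population is *tuned* if $\mu(s)$ is not almost surely constant.

We scale the fixed noise variances to 1, so that $C$ is a correlation matrix. Its off-diagonal entries form a vector $\rho\in\mathbb R^{N(N-1)/2}$, with Euclidean norm $\|\rho\|$. Independent noise is $C=\mathrm{Id}$. We write $I(C)$ for the mutual information between $s$ and $x$, in nats.

An *allowed region* $\Omega$ is a nonempty compact set of positive definite correlation matrices. Its boundary $\partial\Omega$ is taken in $\mathbb R^{N(N-1)/2}$. An *interior local maximum* is a local maximum of $I$, not necessarily strict, on the open set of all positive definite correlation matrices.

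The discriminability $d'$ of two stimuli is given by
$$d'(s_1,s_2)^2=(\mu(s_1)-\mu(s_2))^TC^{-1}(\mu(s_1)-\mu(s_2)).$$
Let $\mathcal X$ be the support of the distribution of $C^{-1/2}\mu(s)$. Its diameter $d$ is the largest discriminability in the ensemble. Its Gaussian width is $W=\mathbf E\sup_{y\in\mathcal X}Z\cdot y$, where $Z$ is standard normal. The error of the best decoder of the mean response, in units of the noise, is
$$\mathrm{mmse}(C)=\mathbf E\,\big|C^{-1/2}\big(\mu(s)-\mathbf E[\mu(s)\mid x]\big)\big|^2 .$$

### Optimal correlations can lie in the interior

**Theorem 1.**

*(a) Let $N=2$ and $\mu(\theta)=a(\cos\theta,\sin\theta)$, with $\theta$ uniform on $\{0,\pi/2,\pi,3\pi/2\}$ and $a\ge4$. Then $I$ is an even, strictly concave function of $\rho\in(-1,1)$.*

*(b) Let $N\ge2$, let $\Omega$ be an allowed region, and fix $C_*\in\Omega$ and $\epsilon>0$. There is a finite equiprobable ensemble for which every maximizer of $I$ on $\Omega$ lies within $\epsilon$ of $C_*$.*

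Part (a) reverses the boundary rule. Independent noise is the unique optimum, and information falls steadily as the correlation grows in either direction.

The mechanism is simple. When errors are rare, the least discriminable pair of stimuli determines the missing information [3]. Any change of correlations at fixed variances increases the noise in some direction. If a pair of stimuli is separated along that direction, the added errors can outweigh the gains elsewhere.

### Interior optima are nearly noise-free

In large populations, rare errors are a necessary feature of any such example. Define
$$\varepsilon_N=410\,N^2\,e^{3\sqrt N/2}\,(2/e)^{N/2}.$$

**Theorem 2.** *If $C$ is an interior local maximum, then*
$$\mathrm{mmse}(C)\le \varepsilon_N\,(\det C)^{-1/\sqrt N}.$$
*Moreover, there is a subspace of codimension at most $\sqrt N$ on which the projected whitened error has mean square at most $\varepsilon_N$.*

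If the eigenvalues of $C$ are at least $\lambda$, the determinant factor is at most $\lambda^{-\sqrt N}$ and does not affect the exponential rate. The second statement has no dependence on $C$, and it leads to our main result.

**Theorem 3.** *There is an absolute constant $c$ such that, for every $N\ge2$, every stimulus distribution, all bounded tuning curves and every allowed region,*
$$\max_\Omega I-\max_{\partial\Omega}I\ \le\ \min\Big\{\tfrac12\log2,\ \ e^{c\sqrt N}(2/e)^{N/2}\Big\}.$$

Searching only the boundary thus never costs more than half a bit. In a large population it costs at most $e^{-(0.153-o(1))N}$ nats. The region need not be convex, and it may come arbitrarily close to singular matrices.

### When the boundary rule is exact

**Theorem 4.** *If the population is tuned and $C$ is an interior local maximum, then*
$$d^2\ \ge\ 8N-4\min\{W,N\}-24\sqrt N-16 .$$
*In particular $d^2\ge4N-24\sqrt N-16$. For an ensemble of $M$ stimuli,*
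$$d^2\ge 8N-16\sqrt{N\log M}-24\sqrt N-16 .$$

Convexity can fail as soon as $d$ exceeds an absolute constant, as Theorem 1(a) shows. The boundary rule survives until $d^2$ is of order $N$.

A continuous stimulus always contains confusable pairs. Theorems 2 and 4 together therefore recover the assertion of [1] for large populations with regular tuning.

**Corollary 5.** *Fix $K\ge1$ and $p_0,L,\lambda>0$. Let $s\in[0,1]^K$ have density at least $p_0$. Suppose that the population is tuned and that each $\mu_i$ is $L$-Lipschitz in the maximum norm. For $N\ge N_0(K,p_0,L,\lambda)$, there is no interior local maximum with $C\succeq\lambda\,\mathrm{Id}$. Hence, on any allowed region of such matrices, every maximizer lies on the boundary.*

### The threshold and the exponential scale are attained

**Theorem 6.** *For each $\delta\in(0,1)$ there is $r>0$ with the following property. For all large $N$, there is an ensemble of at most $4N^6$ equiprobable stimuli such that $d^2\le(8+\delta)N$ at $C=\mathrm{Id}$, and*
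$$I(\mathrm{Id})-I(C)\ \ge\ e^{-(1+\delta)N}\,\|\rho\|^2\qquad\text{whenever }\|\rho\|\le r .$$

Independent noise is then the unique optimum on a ball whose radius does not shrink with $N$. Together with Theorem 4, this identifies $d^2=8N$ as the asymptotic threshold for interior optima among subexponential ensembles. Together with Theorem 3, it shows that the worst violation of the boundary rule is $e^{-\Theta(N)}$.

## Discussion

### Summary

For additive Gaussian noise with stimulus-independent covariance:

- Shannon information can be maximized near any prescribed allowed correlation matrix.
- The advantage of the interior over the boundary is exponentially small in $N$, for every code.
- In a tuned population, an interior optimum requires a squared discriminability of order $N$. The sharp constant for subexponential ensembles is 8.

### Relationship to previous work

The optimization problem and the boundary rule come from [1]. For Gaussian signals, convexity in the noise covariance also appears in the work of Diggavi and Cover [4].

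For non-Gaussian signals, the closest work we know is that of Wibisono and Jog [5], who vary a scalar noise level. They prove convexity for log-concave signals, and for bounded signals when $d\le1$. They also give two-point examples of nonconvexity and ask about the effect of dimension. Nonconvexity itself is therefore not new. Our contribution is to show that its main consequence for optimization survives in high dimension, for arbitrary signals, and to quantify the exceptions.

We use the derivative formulas of Payaró and Palomar [6], which extend those of Guo, Shamai and Verdú [7]. The determinant minimization in Lemma 8 adapts the idea behind Forster's transform and operator scaling [8, 9]. Drawing two samples from the posterior is a standard device in Bayesian statistical physics. The sign patterns in Theorem 6 are a standard random construction with limited independence and small bias.

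Mahuas et al. [10] found, using expansions, Gaussian models and retinal data, that sufficiently strong noise correlations improve Shannon information. Theorem 1(a) shows that this conclusion needs assumptions on the ensemble, since every nonzero correlation is harmful there.

### Limitations and extensions

Two constants remain undetermined. The exponential rate of the worst violation lies between $(1-\log2)/2\approx0.153$ and 1. For unrestricted ensembles, the threshold for $d^2/N$ lies between 4 and 8. We have not optimized the prefactors: $\varepsilon_N$ falls below 1 only at a few hundred neurons, although $\varepsilon_{500}<10^{-10}$.

Our positive results do not cover stimulus-dependent covariances, such as Poisson-like variability. Nor do they cover information about one stimulus feature when the other features vary.

### Experimental implications

Under independent noise, $d'^2/N$ is the mean squared discriminability of single cells. In a large tuned population described by this model, independence can therefore be locally optimal only if some pair of stimuli has a root-mean-square single-cell $d'$ of about 2 or more. The residual decoding error must also be exponentially small. If either condition fails, some arbitrarily weak pattern of correlations increases the information.

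## Methods

### Summary of the set-up and notation

Fix $C$ and whiten the responses. We use the following notation.

| Symbol | Meaning |
|---|---|
| $X=C^{-1/2}\mu(s)$ | whitened mean response |
| $Y=X+Z$ | whitened response, with $Z\sim\mathcal N(0,\mathrm{Id})$ |
| $\varphi,\ p$ | densities of $Z$ and $Y$ |
| $m,\ V$ | mean and covariance of $X$ given $Y$ |
| $\tilde X=X-m$ | decoding error |
| $g=Y-m$ | posterior mean of the noise, so $Z=g-\tilde X$ |
| $c_i$ | $i$th column of $C^{1/2}$ |
| $J(B)$ | information about $X$ when the whitened noise covariance is $\mathrm{Id}+B$ |

Thus $J(B)=I(C+C^{1/2}BC^{1/2})$. A symmetric matrix $B$ preserves the variances exactly when $c_i^TBc_i=0$ for all $i$. We call such a $B$ *admissible*.

By data processing, $J$ is nonincreasing in the positive semidefinite order. Its directional derivatives at 0 are [6, Eqs. (14), (47), (54)]
$$DJ[B]=-\tfrac12\mathbf E\operatorname{tr}(BV),\qquad D^2J[B]=\mathbf E\big[\operatorname{tr}(B^2V)-\tfrac12\operatorname{tr}(BVBV)\big].\tag{1}$$

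Write $p=\varphi e^{\Lambda}$, where $\Lambda(y)=\log\mathbf E\,e^{y\cdot X-|X|^2/2}$. The derivatives of $\Lambda$ are the posterior cumulants of $X$. In particular $\nabla\Lambda=m$, $\nabla^2\Lambda=V$ and $-\nabla\log p=g$. Integration by parts gives
$$\mathbf E[g\cdot f(Y)]=\mathbf E[\operatorname{div}f(Y)]\tag{2}$$
for the vector fields $f$ used below. Boundary terms vanish because $X$ is bounded.

### Proof of Theorem 1: interior optima

Let $\psi(t)$ be the conditional entropy of a uniform sign $\epsilon$ given $\sqrt t\,\epsilon+Z_0$, where $Z_0$ is a standard normal scalar. The minimum mean square error for $\epsilon$ is $e^{-t/2}\mathbf E\operatorname{sech}(\sqrt tZ_0)$, and it equals $-2\psi'(t)$ [7].

The function $\operatorname{sech}$ is the characteristic function of a variable $\xi$ with density $\frac12\operatorname{sech}(\pi\xi/2)$. The error is therefore $\mathbf E\,e^{-t(1+\xi^2)/2}$. Integrating from $t$ to infinity,
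$$\psi(t)=\mathbf E\,\frac{e^{-t(1+\xi^2)/2}}{1+\xi^2}.\tag{3}$$
Restricting to $|\xi|\le t^{-1/2}$ shows that $\psi(t)\ge c_0t^{-1/2}e^{-t/2}$ for $t\ge1$, with $c_0>0$ absolute.

**Lemma 7 (Ensembles of pairs).** *Consider $2M$ equiprobable stimuli $(k,\pm)$ with means $\bar\mu_k\pm Ru_k$. Let $d_\times$ be the least discriminability between stimuli with different $k$. Then*
$$I(C)=\log 2M-F(C)-\frac1M\sum_k\psi(R^2u_k^TC^{-1}u_k),\tag{4}$$
*where the conditional entropy $F(C)=H(k\mid x)$ satisfies $0\le F(C)\le2Me^{-d_\times^2/8}$.*

*Proof.* Equation (4) is the chain rule for entropy. Let $p_k$ be the density of $x$ given $k$. Since $\log(1+t)\le\sqrt t$,
$$F=\mathbf E\log\Big(1+\sum_{l\ne k}\frac{p_l(x)}{p_k(x)}\Big)\le\frac1M\sum_{k\ne l}\int\sqrt{p_kp_l}.$$
Two Gaussian densities with discriminability $d'$ have $\int\sqrt{f_1f_2}=e^{-d'^2/8}$. Subadditivity of the square root bounds each integral above by $2e^{-d_\times^2/8}$. ∎

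*Proof of Theorem 1(a).* The variables $(x_1\pm x_2)/\sqrt2$ carry independent signs of amplitude $a/\sqrt2$. Their noises are independent, with variances $1\pm\rho$. Hence
$$I=2\log2-\psi\Big(\frac{a^2}{2(1+\rho)}\Big)-\psi\Big(\frac{a^2}{2(1-\rho)}\Big).$$
By (3), $\psi(a^2/2t)$ is a positive mixture of functions $e^{-\kappa/t}$ with $\kappa\ge a^2/4\ge4$. Each is strictly convex on $0<t<\kappa/2$, and hence on $(0,2)$. ∎

*Proof of Theorem 1(b).* Let $\Omega'$ be the compact set of points of $\Omega$ at distance at least $\epsilon$ from $C_*$. We may assume that it is nonempty.

For $C\in\Omega'$, the matrix $C-C_*$ is nonzero and traceless, so $C\not\preceq C_*$. Thus some $u$ satisfies $u^TC^{-1}u<u^TC_*^{-1}u=1$. By compactness, there are $u_1,\dots,u_M$ and $\beta<1$ such that $u_k^TC_*^{-1}u_k=1$ for all $k$, and $\min_ku_k^TC^{-1}u_k\le\beta$ on $\Omega'$.

By (3), $\psi(\beta R^2)\ge e^{(1-\beta)R^2/2}\psi(R^2)$. Choose $R$ so that this is at least $3M\psi(R^2)$. Then place the centers $\bar\mu_k$ far enough apart that $F(C_*)\le\psi(R^2)$. Equation (4) gives $I(C_*)\ge\log2M-2\psi(R^2)$, whereas $I\le\log2M-3\psi(R^2)$ on $\Omega'$. ∎

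### Proof of Theorem 2: interior optima are nearly noise-free

We will sum $D^2J$ over admissible directions. The $N$ variance constraints could have a large effect along a few directions of response space. The first lemma prevents this by reweighting those directions. Put $\gamma=1+\sqrt N$, and give symmetric matrices the Frobenius inner product.

**Lemma 8 (Balancing the constraints).** *There is a matrix $0\prec A\preceq\mathrm{Id}$ with*
$$\operatorname{rank}(\mathrm{Id}-A)\le\sqrt N,\qquad \det A\ge(\det C)^{1/\sqrt N},$$
*and the following property. If $G_1,\dots,G_N$ is an orthonormal basis for the span of the matrices $P_i=A^{1/2}c_ic_i^TA^{1/2}$, then $S=\sum_{k\le N}G_k^2\preceq\gamma\,\mathrm{Id}$.*

*Proof.* Let $\Gamma=C^{1/2}AC^{1/2}$. The Gram matrix of the $P_i$ is the entrywise square $\Gamma\circ\Gamma$. The inequalities of Oppenheim and Hadamard [11] give
$$\det(\Gamma\circ\Gamma)\ge\det\Gamma\prod_i\Gamma_{ii}\ge(\det\Gamma)^2.$$
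In particular, the $P_i$ are linearly independent. On $0\prec A\preceq\mathrm{Id}$, define
$$\Phi(A)=\log\det(\Gamma\circ\Gamma)-2\gamma\log\det A .$$
Then $\Phi(A)\ge2\log\det C-2\sqrt N\log\det A$, while $\Phi(\mathrm{Id})\le0$ by Hadamard's inequality. So $\Phi$ attains its minimum, and the minimizer $A$ obeys the stated determinant bound.

Replace $A$ by $A^{1/2}(\mathrm{Id}+tQ)A^{1/2}$, with $Q$ symmetric. The Gram determinant is multiplied by
$$\det\Big[\operatorname{tr}\big(G_k(\mathrm{Id}+tQ)G_l(\mathrm{Id}+tQ)\big)\Big]_{k,l}=1+2t\operatorname{tr}(SQ)+O(t^2).$$
Hence $\operatorname{tr}((S-\gamma\,\mathrm{Id})Q)\ge0$ whenever the perturbation is feasible for small $t>0$.

Every $Q\preceq0$ is feasible, which gives $S\preceq\gamma\,\mathrm{Id}$. The projection $Q$ onto the range of $\mathrm{Id}-A$ is also feasible. It gives $\gamma\operatorname{rank}(\mathrm{Id}-A)\le\operatorname{tr}S=N$. ∎

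Fix this $A$. Write $\langle y,z\rangle_A=y^TAz$ and $|y|_A^2=\langle y,y\rangle_A$, and set
$$T=\operatorname{tr}A\ge N-\sqrt N,\qquad v=\operatorname{tr}(AV),\qquad w=\operatorname{tr}(AVAV).$$

**Lemma 9 (Summing the second derivatives).** *At an interior local maximum,*
$$(2T-4\gamma)\,\mathbf Ev\le\mathbf E[v^2+w].\tag{5}$$

*Proof.* Extend $G_1,\dots,G_N$ to an orthonormal basis of the symmetric matrices, and let $B_k=A^{1/2}G_kA^{1/2}$. For $k>N$, the matrix $G_k$ is orthogonal to every $P_i$, so $B_k$ is admissible. Therefore $\sum_{k>N}D^2J[B_k]\le0$.

Over the full basis, $\sum_kG_kQG_k=\frac12(Q+\operatorname{tr}(Q)\,\mathrm{Id})$ for every symmetric $Q$. Put $\hat V=A^{1/2}VA^{1/2}$. Using $A\preceq\mathrm{Id}$ and Lemma 8,
$$\sum_{k>N}\operatorname{tr}(B_k^2V)=\sum_{k>N}\operatorname{tr}(G_kAG_k\hat V)\ge\tfrac12Tv-\operatorname{tr}(S\hat V)\ge(\tfrac12T-\gamma)v .$$
Each term $\operatorname{tr}(G_k\hat VG_k\hat V)$ is nonnegative, so
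$$\sum_{k>N}\operatorname{tr}(B_kVB_kV)\le\sum_k\operatorname{tr}(G_k\hat VG_k\hat V)=\tfrac12(v^2+w).$$
Substituting both bounds in (1) proves the lemma. ∎

The next lemma bounds the right side of (5) by the noise energy, weighted by the decoding error.

**Lemma 10 (Posterior variance and noise energy).** *Let $\omega=(v+3|\tilde X|_A^2)/4$. Then $\mathbf E\omega=\mathbf Ev$ and*
$$\mathbf E[v^2+w]\le\mathbf E\big[\omega|Z|_A^2\big].\tag{6}$$

*Proof.* The first claim follows from $v=\mathbf E[|\tilde X|_A^2\mid Y]$. Define
$$q=\mathbf E\big[|\tilde X|_A^2\tilde X\mid Y\big],\qquad\sigma=\operatorname{Var}\big(|\tilde X|_A^2\mid Y\big).$$
The formulas for third and fourth cumulants give $\nabla v=q$ and $\operatorname{div}(Aq)=\sigma-2w$. Also $\operatorname{div}(Ag)=T-v$. Applying (2) with $f=vAg$ and then with $f=Aq$, we obtain
$$\mathbf E\big[v|g|_A^2+v^2-Tv\big]=\mathbf E\langle q,g\rangle_A=\mathbf E[\sigma-2w].\tag{7}$$

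Now expand $Z=g-\tilde X$, condition on $Y$, and use (7):
$$\mathbf E\big[v(|Z|_A^2-T)\big]=\mathbf E\big[v|g|_A^2+v^2-Tv\big]=\mathbf E[\sigma-2w],$$
$$\mathbf E\big[|\tilde X|_A^2(|Z|_A^2-T)\big]=\mathbf E\big[v|g|_A^2-2\langle q,g\rangle_A+\sigma+v^2-Tv\big]=2\,\mathbf Ew .$$
It follows that
$$\mathbf E\big[\omega|Z|_A^2\big]=\mathbf E[Tv+\sigma/4+w].\tag{8}$$

By the Cauchy–Schwarz inequality,
$$\langle q,g\rangle_A=\mathbf E\big[(|\tilde X|_A^2-v)\langle\tilde X,g\rangle_A\mid Y\big]\le\sqrt{\sigma\,v\,|g|_A^2}\le\sigma/4+v|g|_A^2 .$$
The first equality in (7) now gives $\mathbf Ev^2\le\mathbf E[Tv+\sigma/4]$. Comparison with (8) proves (6). ∎

*Proof of Theorem 2.* We claim that $\mathbf Ev\le\varepsilon_N$. For $N\le13$ this follows from $\mathbf Ev\le\mathbf E|Z|^2=N$.

For $N\ge14$, put $\tau=2N-6\sqrt N-5>0$, so that $2T-4\gamma\ge\tau+1$. Equations (5) and (6) give $(\tau+1)\mathbf E\omega\le\mathbf E[\omega|Z|^2]$. Therefore
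$$\mathbf Ev\le\mathbf E\big[\omega(|Z|^2-\tau)\big]\le\mathbf E\big[\omega|Z|^2\,\mathbf 1\{|Z|^2>\tau\}\big].$$

The chi-square moments give $\||Z|^2\|_{L^{2N}}\le5N$. We have $v\le\mathbf E[|Z|^2\mid Y]$ and $\tilde X=\mathbf E[Z\mid Y]-Z$, so conditional Jensen gives $\|\omega\|_{L^{2N}}\le20N$. Thus $\|\omega|Z|^2\|_{L^N}\le100N^2$.

Since $\mathbf Ee^{|Z|^2/4}=2^{N/2}$,
$$P(|Z|^2>\tau)\le e^{5/4+3\sqrt N/2}(2/e)^{N/2}.$$
Hölder's inequality yields
$$\mathbf Ev\le100N^2\,P(|Z|^2>\tau)^{1-1/N}\le\varepsilon_N,$$
because $100\,e^{5/4}\sqrt{e/2}<410$. This proves the claim.

The smallest eigenvalue of $A$ is at least $\det A$, so $\mathrm{mmse}(C)\le\mathbf Ev/\det A$. Lemma 8 then gives the first statement. For the second, let $\Pi$ be the projection onto $U=\ker(\mathrm{Id}-A)$. Since $\Pi\preceq A$,
$$\mathbf E|\Pi\tilde X|^2\le\varepsilon_N.\tag{9}$$
∎

### Proof of Theorem 3: the approximate boundary rule

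We may assume that $I$ is maximized at an interior point $C$ of $\Omega$. A segment from $C$ to a matrix that is not positive definite must meet $\partial\Omega$. We choose such a segment along which little information can be lost.

*The half-bit bound.* Vary only $\rho_{12}$. After whitening, this direction has rank two, with one positive and one negative eigenvalue. Scale it, changing sign if necessary, to a matrix $B$ with eigenvalues $-1$ and $\beta\in(0,1]$. Let $u$ be the unit eigenvector for $\beta$.

The segment $tB$ meets the boundary at some $t<1$, where $tB\preceq uu^T$. Adding independent noise cannot decrease the entropy of $Y$. Adding it with covariance $uu^T$ raises the noise entropy by $\frac12\log2$. Hence $J(tB)\ge J(uu^T)\ge J(0)-\frac12\log2$.

*The exponential bound.* By enlarging $c$, we may assume $N\ge100$. Let $U$ and $\Pi$ be as in (9), and let $N'=\dim U\ge0.9N$.

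Among symmetric matrices on $U$, let $\mathcal P$ be the orthogonal projection onto the span of the $\Pi c_ic_i^T\Pi$. Let $Q_k$ be an orthonormal basis of this span; there are at most $N$ of them. For $u$ uniform on the unit sphere of $U$,
$$\mathbf E\|\mathcal P(uu^T)\|_F^2=\sum_k\frac{(\operatorname{tr}Q_k)^2+2}{N'(N'+2)}\le\frac{N'+2N}{N'(N'+2)}\le\frac4N .$$
Here we used $\sum_k(\operatorname{tr}Q_k)^2\le\|\Pi\|_F^2=N'$.

Choose $u$ so that $Q=\mathcal P(uu^T)$ has $\|Q\|_F\le2/\sqrt N$. The matrix $B=Q-uu^T$ is admissible, and $u^TBu=\|Q\|_F^2-1\le-\frac12$. The segment $tB$ therefore meets the boundary at some $t<2$. At that point $tB\preceq\eta\Pi$, where $\eta=4/\sqrt N$. It remains to bound $J(0)-J(\eta\Pi)$.

Let $\mathcal E(t)$ be the minimum mean square error for $\Pi X$ when the noise covariance is $\mathrm{Id}+t\Pi$. Whitening again and using (1),
$$J(0)-J(\eta\Pi)=\tfrac12\int_0^\eta(1+t)^{-2}\,\mathcal E(t)\,dt .$$
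To bound $\mathcal E(t)$, keep the decoder that is optimal at $t=0$. The density of the new noise relative to the old is at most $e^{\eta|Z|^2/2}$. With $\theta=2\eta<1$, Hölder's inequality gives
$$\mathcal E(t)\le\mathbf E\big[|\Pi\tilde X|^2e^{\theta|Z|^2/4}\big]\le\varepsilon_N^{1-\theta}\,\Big(\mathbf E\big[|\tilde X|^2e^{|Z|^2/4}\big]\Big)^{\theta}.$$
The last expectation is at most $\||\tilde X|^2\|_{L^3}\,(\mathbf Ee^{3|Z|^2/8})^{2/3}\le4(N+4)4^{N/3}$. Since $\theta=8/\sqrt N$, we conclude that $\mathcal E(t)\le e^{O(\sqrt N)}(2/e)^{N/2}$, with an absolute implied constant. ∎

### Proof of Theorem 4: the discriminability threshold

We use Hargé's inequality [12]. Suppose that a random vector $Y'$ has a density proportional to $\varphi e^{-f}$, with $f$ convex. Then $\mathbf E\,\phi(Y'-\mathbf EY')\le\mathbf E\,\phi(Z)$ for every convex function $\phi$.

Let $X_1,X_2$ be independent samples from the posterior given $Y$. Put
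$$\Delta=X_1-X_2,\qquad \bar X=(X_1+X_2)/2,\qquad Z_j=Y-X_j .$$
Expanding $Z_j=g-(X_j-m)$ gives $\mathbf E[|\Delta|_A^2\mid Y]=2v$ and
$$\mathbf E\big[|\Delta|_A^2\langle Z_1,Z_2\rangle_A\mid Y\big]=2v|g|_A^2-2\langle q,g\rangle_A-2w .$$
By (7), the expectation of the right side is $2\mathbf E[Tv-v^2-w]$. Inequality (5) is therefore equivalent to
$$\mathbf E\Big[|\Delta|_A^2\big(T-4\gamma+\langle Z_1,Z_2\rangle_A\big)\Big]\le0.\tag{10}$$
Moreover,
$$\langle Z_1,Z_2\rangle_A=|Y-\bar X|_A^2-\tfrac14|\Delta|_A^2\ge|Y-\bar X|_A^2-\tfrac14d^2 .$$

Condition on $(X_1,X_2)$. The density of $Y$ is then proportional to
$$\frac{\varphi(y-X_1)\varphi(y-X_2)}{p(y)}\ \propto\ \varphi(y)\,e^{y\cdot(X_1+X_2)-\Lambda(y)}.$$
Hargé's inequality applies because $\Lambda$ is convex. Let $\bar y$ and $\Sigma$ be the mean and covariance of this conditional law. Taking $\phi$ to be the square of a linear function shows that $\Sigma\preceq\mathrm{Id}$.

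Integration by parts under the conditional law gives
$$N=\operatorname{tr}\Sigma+\mathbf E\big[(Y-\bar y)\cdot m(Y)\mid X_1,X_2\big].$$
The vector $m(Y)$ lies in the convex hull of $\mathcal X$. Hargé's inequality with $\phi(z)=\sup_{y\in\mathcal X}z\cdot y$ bounds the last term by $W$. Since also $\operatorname{tr}\Sigma\ge0$, we obtain
$$\mathbf E\big[|Y-\bar X|_A^2\mid X_1,X_2\big]\ge\operatorname{tr}(A\Sigma)\ge\operatorname{tr}\Sigma-\sqrt N\ge N-\min\{W,N\}-\sqrt N .$$

Substituting in (10),
$$\Big(2N-\min\{W,N\}-6\sqrt N-4-\tfrac14d^2\Big)\,\mathbf E|\Delta|_A^2\le0 .$$
For a tuned population $\mathbf E|\Delta|_A^2>0$, and the main inequality follows.

For $M$ stimuli, $W\le d\sqrt{2\log M}$. Either $d^2>8N$ or $W\le4\sqrt{N\log M}$, and each case gives the last statement. ∎

### Proof of Corollary 5: regular tuning curves

Let $\nu$ be the law of $X$. By Cauchy–Schwarz,
$$\int\frac{\varphi(y-x_1)\varphi(y-x_2)}{p(y)}\,dy\ge\Big(\int\sqrt{\varphi(y-x_1)\varphi(y-x_2)}\,dy\Big)^2=e^{-|x_1-x_2|^2/4}.$$
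Hence
$$\mathrm{mmse}(C)=\tfrac12\mathbf E|\Delta|^2\ge\tfrac12\iint|x_1-x_2|^2e^{-|x_1-x_2|^2/4}\,\nu(dx_1)\,\nu(dx_2).\tag{11}$$

Suppose that $C\succeq\lambda\,\mathrm{Id}$ is an interior local maximum. For large $N$, Theorem 4 gives $d\ge3$. By continuity, there are stimuli $s_1,s_2$ with $d'(s_1,s_2)=3$.

Put $\ell=\min\{1,\sqrt{\lambda/N}/L\}$. The maximum-norm balls of radius $\ell$ about $s_1$ and $s_2$ each have probability at least $p_0\ell^K$. The discriminability between a point of one and a point of the other lies in $[1,5]$. So (11) gives
$$\mathrm{mmse}(C)\ge\tfrac12e^{-25/4}p_0^2\,\ell^{2K}.$$
This decays only polynomially in $N$. For large $N$ it contradicts the bound $\varepsilon_N\lambda^{-\sqrt N}$ from Theorem 2. ∎

### Proof of Theorem 6: sharpness

We construct pairs of stimuli whose directions mimic uniform random signs. The pairs are separated just enough to make confusions between different pairs negligible. Put
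$$\eta=\delta/20,\qquad b=1+\eta,\qquad R^2=2bN .$$

*The ensemble.* Let $M$ be a power of two with $N^6\le M<2N^6$. Draw independent uniform vectors $z_1,\dots,z_N\in\mathbb F_2^{\log_2M}$ and an independent uniform $\zeta\in\{\pm1\}^N$. For $k\in\mathbb F_2^{\log_2M}$, let $\chi_k$ have entries $(-1)^{k\cdot z_i}$. For large $N$, the following hold together with positive probability:

(i) No nonempty set of at most six of the $z_i$ sums to zero.

(ii) $|\mathbf 1\cdot\chi_k|\le\eta N/18$ for all $k\ne0$, and $|\zeta\cdot\chi_k|\le\eta N/18$ for all $k$.

Indeed, (i) fails with probability at most $1/2$ by a union bound. Property (ii) fails with probability $o(1)$ by Hoeffding's inequality. Fix a choice satisfying both. By (i), for uniform $k$, any six entries of $\chi_k$ are independent uniform signs.

Define the mean responses, using the entrywise product, by
$$\mu(k,\pm)=\sqrt{2b}\;\chi_k\circ(\sqrt b\,\zeta\pm\mathbf 1).$$
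This is an ensemble of pairs with $u_k=\chi_k/\sqrt N$. Within a pair, the squared distance is $4R^2$.

By (ii), each squared norm is within $\eta R^2/6$ of $(2+\eta)R^2$. Inner products between different pairs are at most $\eta R^2/3$ in absolute value. Squared distances between different pairs therefore lie in $[(4+\eta)R^2,(4+3\eta)R^2]$. In particular, $d^2\le(8+\delta)N$ at $C=\mathrm{Id}$.

*Errors within pairs.* Write $C=\mathrm{Id}+B$ and $t=\|B\|_F=\sqrt2\|\rho\|\le\frac12$. Let $\Theta=C^{-1}-\mathrm{Id}$, and let $\Theta_0$ be its off-diagonal part. Since $B$ has zero diagonal,
$$\operatorname{tr}\Theta=t^2+O(t^3),\qquad\|\Theta_0\|_F^2=t^2+O(t^3),$$
with absolute constants. Define
$$y_k=\tfrac12R^2\big(u_k^TC^{-1}u_k-1\big)=b\operatorname{tr}\Theta+b\,\chi_k^T\Theta_0\chi_k .$$
By (i), the first three moments of $\chi_k^T\Theta_0\chi_k$ are $0$, $2\|\Theta_0\|_F^2$ and $8\operatorname{tr}\Theta_0^3$. The inequality $e^{-y}\ge1-y+y^2/2-y^3/6$ then gives
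$$\frac1M\sum_ke^{-y_k}\ge e^{-b\operatorname{tr}\Theta}\Big(1+b^2\|\Theta_0\|_F^2-\tfrac43b^3\operatorname{tr}\Theta_0^3\Big)=1+(b^2-b)t^2+O(t^3).$$
This is at least $1+\eta t^2/2$ when $\|\rho\|\le r$, where $r$ is a small absolute multiple of $\eta$.

By Jensen's inequality, the same lower bound holds with $y_k$ replaced by $(1+\xi^2)y_k$, for any real $\xi$. Equation (3) therefore yields
$$\frac1M\sum_k\psi(R^2u_k^TC^{-1}u_k)\ge\big(1+\eta t^2/2\big)\,\psi(R^2).\tag{12}$$

*Errors between pairs.* For $t\le1/N$, Lemma 7 gives $F(C)\le f$, where $f=O(M)\,e^{-R^2/2-\eta R^2/8}$. We claim that, throughout $\|\rho\|\le r$,
$$F(\mathrm{Id})-F(C)\le O(N^2)\,f\,t^2.\tag{13}$$
For $t>1/N$ this follows from $F(\mathrm{Id})\le f$ and $F\ge0$. For $t\le1/N$ we use Taylor's theorem.

Multiplying responses by $D_l=\operatorname{diag}(\chi_l)$ permutes the pairs, so $F(D_lCD_l)=F(C)$. By (i), the average of $D_lBD_l$ over $l$ is zero. Hence the first derivative of $F$ at $\mathrm{Id}$ along $B$ vanishes.

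For the second derivative, write $F=\log M-I(s;x)+I(s;x\mid k)$. Apply (1) to both informations at any point of the segment from $\mathrm{Id}$ to $C$. The two expressions differ only in that $V$ is replaced by $V'=\operatorname{Cov}(X\mid Y,k)$.

The corresponding posteriors are at total variation distance $1-P(k\mid Y)$, and all whitened means have squared norm $O(N)$. In operator norm, $V$ and $V'$ are thus $O(N)$, and
$$\|V-V'\|\le O(N)\,\big(1-P(k\mid Y)\big).$$
Also $\mathbf E[1-P(k\mid Y)]\le\mathbf E[-\log P(k\mid Y)]=F$. The second derivative of $F$ along $B$ is therefore at most $O(N^2)ft^2$ in absolute value. This proves (13).

*Conclusion.* Combining (4), (12) and (13),
$$I(\mathrm{Id})-I(C)\ge\Big(\tfrac12\eta\,\psi(R^2)-O(N^2)f\Big)t^2 .$$
Here $\psi(R^2)\ge c_0R^{-1}e^{-(1+\eta)N}$, and $f/\psi(R^2)$ is exponentially small in $N$. For large $N$ the coefficient of $t^2$ exceeds $e^{-(1+\delta)N}$. Since $t^2\ge\|\rho\|^2$, the theorem follows. ∎
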